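\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\lF}{\mathsf{F}}
\newcommand{\lG}{\mathsf{G}}

\title{Fixed-Order Legalization on Harmonic Grids:\\
Two Rows Are Polynomial, Three Are NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two rows of single- and double-row cells with a fixed ordering can be
legalized optimally by transferring all costs to the double-row cells, even
if these have to lie on a coarser grid. We ask what happens if every cell has
a grid of its own. We consider convex piecewise quadratic costs and
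\emph{harmonic} pitches, meaning that of any two pitches, one divides the
other. If the row spans of the cells form a laminar family and the pitch does
not decrease when the span grows, we find an optimum placement of arbitrarily
many rows with $\OO(M\log M)$ arithmetic operations, where $M$ counts cells
and kinks. Without the condition on the pitches, the transferred costs are
not convex and can have exponentially many steps. We show that two rows can
nevertheless be solved in polynomial time for all harmonic pitches. For three
rows, the problem is weakly NP-hard, even for unweighted quadratic movement,
pitches that are powers of two, and cells of height at most two.
\end{abstract}

\section{Introduction}

Many legalizers first assign the cells to rows, then fix their left-to-right
ordering, and finally compute horizontal positions that minimize the movement.
For one row, the last step is solved by the Clumping Algorithm of Kahng, Tucker
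and Zelikovsky \cite{KTZ}, see also \cite{BV}. Hougardy, Neuwohner and Schorr
\cite{HNS} solve it in time $\OO(n\log n)$ for two rows containing $n$ cells of
single- and double-row height. Their key observation is that the optimum cost
of the cells between two double-row cells splits into two convex functions, one
for each end. They point out that their method can accommodate a coarser grid
for the double-row cells.\footnote{We compare with the conference version. A
journal version (ACM TODAES, 2023) also announces support for grid constraints.
We claim no novelty for two rows with one fine grid for the single-row cells
and one coarser grid for the double-row cells.}

However, the admissible positions of a cell need not be determined by its
height. For example, if metal and gate pitches differ, a cell layout lines up
with the routing tracks only at some of the sites \cite{Gear}. We therefore
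give each cell its own grid, an arithmetic progression whose difference we call
the \emph{pitch}, and ask how far optimum legalization can be carried.

With one common grid, the problem is a convex dual network flow problem and is
polynomially solvable for any number of rows \cite{AHO}. With individual grids,
the minimum cut construction of Hochbaum and Naor \cite{HN} applies, but it has
one node per cell and position, so it is only pseudo-polynomial. The closest
polynomial-time results we know concern the \emph{mixing set}, which is given by
constraints $s+g_iz_i\ge b_i$ with $z_i\in\Z$. Linear optimization over it is
NP-hard in general \cite{ER} and polynomial if the $g_i$ are \emph{harmonic},
that is, totally ordered by divisibility \cite{ZF,CDW,CZ}. Deppert, Jansen and
Klein \cite{DJK} compute the least feasible $s$ under two-sided harmonic
constraints. In these problems, the objective is linear and all constraints
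involve the same variable $s$. In two cell rows, each double-row cell plays the
role of $s$, and these variables constrain one another through both rows.

In this paper, we obtain three results for a fixed ordering, harmonic pitches
and convex piecewise quadratic costs. The number of different pitches is not
bounded, and the offsets of the grids are arbitrary.
\begin{itemize}
\item If the row spans are laminar and larger spans have pitches at least as
large, then $\OO(M\log M)$ operations suffice, where $M$ is the number of cells
and kinks (Theorem~\ref{thm:graded}). This includes every instance with one
row. It extends the running time of \cite{HNS} to any number of rows, heights
and pitches, and the bound depends on none of these numbers.
\item Every instance with two rows can be solved in time polynomial in its
binary encoding length (Theorem~\ref{thm:two}). This is our main result. The
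degree of the polynomial is large.
\item For three rows, the problem is NP-hard (Theorem~\ref{thm:three}). The
reduction uses exponentially large numbers, as it must by \cite{HN} unless
$\mathrm{P}=\mathrm{NP}$.
\end{itemize}
Without harmonicity, one row is already NP-hard (Proposition~\ref{prop:one}),
as one may expect from \cite{Lag,ER}.

Section~\ref{sec:prelim} states the problem and adapts the splitting of costs
to grids. Section~\ref{sec:graded} presents the $\OO(M\log M)$ algorithm,
Section~\ref{sec:two} solves the case of two rows, and Section~\ref{sec:hard}
contains the hardness results.

\section{Preliminaries}\label{sec:prelim}

In this section, we
\begin{itemize}
\item define the Grid Legalization Problem and
\item show how the cost of one cell on a grid splits between its two neighbors.
\end{itemize}

\begin{definition}[Grid Legalization Problem]\leavevmode
\begin{description}
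\item[Instance:] Integers $x_{\min}<x_{\max}$ and cells $C_1,\dots,C_n$, where
$C_i$ has
\begin{itemize}
\item a width $w_i\in\Z_{>0}$ and a \emph{span} $R_i$, a non-empty interval of
rows,
\item a grid $\Gamma_i=o_i+g_i\Z$ with $o_i\in\Z$ and pitch $g_i\in\Z_{>0}$, and
\item a convex piecewise quadratic function $f_i:\R\to\R$, given as a sorted
list of pieces with rational data.
\end{itemize}
\item[Task:] Find $x_i\in\Gamma_i\cap[x_{\min},x_{\max}-w_i]$ minimizing
$\sum_i f_i(x_i)$ such that $x_i+w_i\le x_j$ whenever $i<j$ and
$R_i\cap R_j\ne\emptyset$, or decide that no feasible placement exists.
\end{description}
\end{definition}

We write $M$ for $n$ plus the total number of kinks (boundaries between pieces).
An instance is \emph{harmonic} if its pitches are. It is \emph{laminar} if any
two spans are disjoint or one contains the other. It is \emph{graded} if it is
laminar and $R_i\subsetneq R_j$ implies $g_i\le g_j$.

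We model the window by two \emph{walls} $C_0$ and $C_{n+1}$. They have width
$0$, span all rows and are fixed at $o_0:=x_{\min}$ and $o_{n+1}:=x_{\max}$. By
adding a large multiple of the distance to $[x_{\min},x_{\max}]$, we may assume
that each $f_i$ strictly decreases to the left of the window and strictly
increases to its right. This costs two kinks per cell. We denote rounding up
and down to a grid $\Gamma$ by $\lceil\cdot\rceil_\Gamma$ and
$\lfloor\cdot\rfloor_\Gamma$, and count it as an arithmetic operation.

Let $H:\R\to\R$ be convex with a minimizer $\mu$, let $\Gamma$ be a grid of
pitch $g$, and put $p:=\lfloor\mu\rfloor_\Gamma$. Replace $H$ on $[p,p+g]$ by
its chord. The resulting function $\bar H$ is convex, agrees with $H$ on
$\Gamma$, and has a global minimizer $t^*\in\{p,p+g\}$. Hence the functions
\[
H^+(t):=\bar H(\max\{t,t^*\})-H(t^*),\qquad
H^-(t):=\bar H(\min\{t,t^*\})-H(t^*)
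\]
are convex. The following is the splitting of \cite{HNS} for one cell on a grid.

\begin{lemma}\label{lem:split}
For $a,b\in\Gamma$ with $a\le b$, the minimum of $H$ on $\Gamma\cap[a,b]$ equals
$H(t^*)+H^+(a)+H^-(b)$, and it is attained at $\min\{b,\max\{a,t^*\}\}$.
\end{lemma}
\begin{proof}
The stated point lies in $\Gamma$ and minimizes $\bar H$ on $[a,b]$. The sum
equals $H(a)$ if $t^*<a$, it equals $H(b)$ if $t^*>b$, and it equals $H(t^*)$
otherwise.
\end{proof}

\section{Graded Instances}\label{sec:graded}

Throughout this section, the instance is graded and harmonic.
\begin{itemize}
\item Section~\ref{sec:elim} removes the cells one at a time by
Lemma~\ref{lem:split}.
\item Section~\ref{sec:impl} bounds the time spent on adding cost functions.
\end{itemize}

\subsection{Eliminating cells}\label{sec:elim}

A \emph{link} from $C_h$ to $C_j$ is a triple $(L,F,G)$ of an integer and two
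convex piecewise quadratic functions. It stands for the constraint
$x_h+L\le x_j$ and the cost $F(x_h)+G(x_j-L)$. To \emph{tighten} it to $L'\ge L$
means to replace it by $(L',F,G(\cdot+L'-L))$. This leaves the cost unchanged
and moves the kinks of $G$ to the left. Two links with the same ends are
equivalent to their \emph{sum}, which we obtain by tightening both to the larger
length and adding the functions.

We eliminate the cells in order of increasing height, and those of equal height
in order of increasing pitch. We maintain a problem that consists of the
remaining cells, with their original costs and constraints, and of a set of
links, initially empty. Its optimum differs from the original one by a known
constant. The ends of each link are consecutive in some row, among the remaining
cells and walls.

Let $C_i$ be the next cell. Every remaining cell that shares a row with $C_i$
has a span containing $R_i$ and a pitch divisible by $g_i$. So $C_i$ has the same
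predecessor $C_h$ and the same successor $C_j$ in all of its rows, and all links
at $C_i$ come from $C_h$ or go to $C_j$. Its non-overlap constraints with cells
other than $C_h$ and $C_j$ are redundant. We proceed as follows.
\begin{enumerate}
\item Let $(L_1,F_1,G_1)$ be the sum of $(w_h,0,0)$ and all links from $C_h$ to
$C_i$. Let $(L_2,F_2,G_2)$ be the sum of $(w_i,0,0)$ and all links from $C_i$ to
$C_j$.
\item Tighten both links by the least amounts that give $o_h+L_1\in\Gamma_i$ and
$o_j-L_2\in\Gamma_i$.
\item Put $H:=G_1+f_i(\cdot+L_1)+F_2(\cdot+L_1)$, and form $H^+$ and $H^-$ for
the grid $\Gamma:=\Gamma_i-L_1$.
\item Replace $C_i$ and the two links by the link
$\bigl(L_1+L_2,\;F_1+H^+,\;G_2(\cdot+L_1)+H^-\bigr)$ from $C_h$ to $C_j$.
\end{enumerate}
Step~2 excludes no solution because $x_h\equiv o_h$ and $x_j\equiv o_j$ modulo
$g_i$. In Step~3, $H$ has a minimizer since all functions in links are
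nonnegative. The variable $t=x_i-L_1$ has cost $H(t)$ and ranges over
$\Gamma\cap[x_h,x_j-L_1-L_2]$, and both ends of this interval lie in $\Gamma$.
Hence Step~4 is correct by Lemma~\ref{lem:split}.

In the end, only links between the walls remain, and the instance is feasible if
and only if their constraints hold. In that case, Lemma~\ref{lem:split} yields
optimum positions in reverse order of elimination, in constant time per cell.

All neighbors $C_h,C_j$ can be found beforehand in time $\OO(n\log n)$. Traverse
the inclusion forest of the spans depth-first, keeping a search tree of indices
that initially contains the walls. On entering a span, insert its cells in
reverse order of elimination and read off the neighbors of each new index. On
leaving the span, delete its cells.

All numbers have polynomial encoding length. Indeed, in each link, $F$ is
nondecreasing and vanishes left of its kinks, while $G$ is nonincreasing and
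vanishes right of its kinks. So the minimizers of $H$ lie between the outermost
kinks of its summands, and new kinks lie within distance $g_i$ of that range.
All translations are by integers of absolute value at most $\sum_i(w_i+2g_i)$.
Each elimination thus adds only polynomially many bits to the coefficients, and
it multiplies their common denominator by at most $g_i$.

\subsection{Implementation}\label{sec:impl}

Merging sorted lists along a decomposition tree is a classical technique
\cite{BrT,BoT}. Its usual analysis needs the two lists to come from different
subtrees. This fails in Step~4, where kinks of $G_1$ are merged into $F_1$,
although both belong to the same link. We pay for these merges with a potential
function.

\paragraph{Representation of functions.}
We store a function as its leftmost polynomial and a sorted list of
\emph{records}. A record consists of a position and of the polynomial that is
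added to the function there. This polynomial has value zero and a nonnegative
derivative at that position. Several records may share a position.

The lists are kept in the finger trees of Hinze and Paterson \cite{HP}. These
store a sequence of elements of a monoid and allow its ends to be changed in
amortized constant time. They concatenate sequences of lengths $a$ and $b$ in
amortized time $\OO(\log(2+\min\{a,b\}))$. In the same time, they split a
sequence into parts of lengths $a$ and $b$ at the place where a monotone
predicate of the prefix product becomes true.

We express each record $(\delta,\rho)$ in coordinates whose origin is the
preceding record, and we use the product
$(\delta,\rho)(\delta',\rho')=(\delta+\delta',\rho+\rho'(\cdot-\delta))$. A prefix
product then gives an absolute position and the sum of the polynomials up to it.
A translation changes only the first record, and so does the change of origin
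after a split or before a concatenation. Splitting at a coordinate, evaluating
the function, and finding a minimizer by the sign of the derivative each take
amortized time $\OO(\log M)$.

\paragraph{The potential.}
For a word $z$ over $\{\lF,\lG\}$, let $D(z)$ be the set of words that can be
reached from $z$ by zero or more replacements of a factor $\lF\lG$ by $\lG\lF$.
Put $\varphi(z):=\log_2|D(z)|$. The \emph{word} of two sorted lists is obtained
by labeling their records with $\lF$ and $\lG$, respectively, and sorting all of
them by position, with $\lF$ first in case of a tie.

\begin{lemma}\label{lem:words}\leavevmode
\begin{enumerate}
\item[(a)] If $z'\in D(z)$, then $\varphi(z')\le\varphi(z)$.
\item[(b)] We have $\varphi(yz)\ge\varphi(y)+\varphi(z)$ and
$\varphi(\lG^az\lF^b)=\varphi(z)$.
\item[(c)] If $z$ is a shuffle of words $z_1,\dots,z_k$ with $|z_l|\le\omega_l$,
then
\[
\varphi(z)\le\sum_l\varphi(z_l)
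+\log_2\frac{(\omega_1+\dots+\omega_k)!}{\omega_1!\cdots\omega_k!}.
\]
\item[(d)] Two lists with word $z$ can be merged in amortized time
$\OO(\varphi(z)+\log(2+|z|))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $D(z')\subseteq D(z)$. For (b), note that
$D(y)D(z)\subseteq D(yz)$, and that leading $\lG$'s and trailing $\lF$'s never
move. For (c), a replacement in a shuffle is either a replacement within one of
the words or leaves all of them unchanged. So every word in $D(z)$ is a shuffle
of words from $D(z_1),\dots,D(z_k)$. The number of ways to shuffle is a
multinomial coefficient, which is monotone in the lengths.

For (d), we cut off the maximal runs of $z$ alternately from the two lists and
append them to the output. A run of length $a$ costs $\OO(\log(2+a))$. Apart
from at most two runs, $z$ is a concatenation of factors $\lF^a\lG^b$ with
$a,b\ge1$. Since $|D(\lF^a\lG^b)|=\binom{a+b}{a}\ge1+\max\{a,b\}$, the claim
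follows from (b).
\end{proof}

The word of a link $(L,F,G)$ is the word of the lists of $F$ and $G$. Our
potential is the sum of $\varphi$ over the words of all links. It starts at zero
and is nonnegative. By (a), tightening does not increase it.

Give $C_i$ the weight $\omega_i:=4+(\text{number of kinks of }f_i)$. The weight
of a link is the total weight of the cells eliminated into it. Step~3 deletes
the records of $H$ in $[p,p+g_i]$ and creates at most four new ones, located at
$p$ and $p+g_i$. Hence the weight of a link bounds its number of records.

Consider the sum of two links of weights $\omega'$ and $\omega''$, and put
$B:=\log_2\binom{\omega'+\omega''}{\omega'}$. By (c) and (d), it takes time
$\OO(B+\log M)$ and increases the potential by at most $B$.

Now consider Steps 3 and 4 for links of weights $\omega'$ and $\omega''$, and put
\[
B:=\log_2\frac{(\omega'+\omega_i+\omega'')!}{\omega'!\,\omega_i!\,\omega''!}.
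\]
Step~3 takes time $\OO(B+\log M)$, again by (c) and (d). Translate the records
of the second link by $-L_1$, which does not change its word. Write the words of
the two links as $a_1m_1b_1$ and $a_2m_2b_2$, where the three factors belong to
the positions left of, in, and right of $[p,p+g_i]$.

To form $F_1+H^+$, we split $F_1$ at $p+g_i$. Its left part receives at most two
new records. The word of its right part and the rest of $H^+$ is a shuffle of
$b_1$ with two words that consist of at most $\omega_i$ and $\omega''$ letters
$\lG$, respectively. So this takes time $\OO(\varphi(b_1)+B+\log M)$.
Symmetrically, the second sum in Step~4 takes time
$\OO(\varphi(a_2)+B+\log M)$.

In the new link, the surviving records of the first link spell $a_1$ followed by
$\lF$'s. Those of the second link spell $\lG$'s followed by $b_2$. The other
records spell $\lG$'s, then at most four letters, then $\lF$'s. By (b) and (c),
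the new link has potential at most $\varphi(a_1)+\varphi(b_2)+4+B$. By (b), the
total potential therefore increases by at most
\[
B+4-\varphi(b_1)-\varphi(a_2).
\]
After scaling the potential by a constant, each of the $\OO(n)$ sums and
eliminations thus has amortized cost $\OO(B+\log M)$. Each of them increases the
sum of $\log_2(\text{weight}!)$ over all links by at least $B$, and this sum
never exceeds $\log_2((\sum_i\omega_i)!)=\OO(M\log M)$. We have proved:

\begin{theorem}\label{thm:graded}
Graded harmonic instances of the Grid Legalization Problem, with any number of
rows, can be solved with $\OO(M\log M)$ arithmetic operations.
\end{theorem}

\begin{remark}
The proof also covers cells without a grid if we regard them as having the
smallest pitch. For such a cell, we skip Step~2 and the chord and take
$t^*=\mu$. In particular, without any grids, all laminar instances can be solved
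with $\OO(M\log M)$ operations.
\end{remark}

\section{The Double Row Problem with Harmonic Grids}\label{sec:two}

Suppose that a double-row cell of pitch $1$ is followed by a single-row cell of
pitch $g>1$ that prefers to move left. The cost transferred to the double-row
cell is then a staircase with one step for each grid point. It is not convex, and
we cannot afford to list its steps.
\begin{itemize}
\item Section~\ref{sec:red} reduces two rows to an ordering problem with such
staircase costs.
\item Section~\ref{sec:levels} sets up a dynamic program over the pitches, whose
tables have exponentially many entries.
\item Section~\ref{sec:breaks} shows that, up to translation, these tables change
only polynomially often.
\end{itemize}

\subsection{Reduction to the Staircase Problem}\label{sec:red}

A \emph{staircase} of pitch $g$ is a function $t\mapsto F(\lfloor(t-c)/g\rfloor)$
on $\Z$, where $c\in\Z$ and $F$ is convex and piecewise quadratic. A
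\emph{periodic set} of pitch $g$ is a set $c+\{0,\dots,\delta\}+g\Z$ with
integers $c$ and $\delta\ge0$. An \emph{ideal} of a partial order is a downward
closed subset. From now on, intervals consist of integers.

\begin{definition}[Staircase Problem]\leavevmode
\begin{description}
\item[Instance:] A partial order $(P,\prec)$ with a list of all its ideals, a
finite interval $J_0$, and for each $v\in P$ a periodic set $Q_v$ and a sum
$\Phi_v$ of staircases. The pitches occurring in the instance are harmonic.
\item[Task:] Find $y_v\in J_0\cap Q_v$ for $v\in P$ minimizing
$\sum_v\Phi_v(y_v)$ such that $y_u\le y_v$ whenever $u\prec v$, or decide that no
such vector exists.
\end{description}
\end{definition}

\begin{lemma}\label{lem:gap}
Given a non-empty sequence of cells in one row with harmonic pitches, one can
compute in polynomial time integers $\alpha,\beta$, a grid $\Gamma^*$, a constant
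$c$ and sums $\Psi^+,\Psi^-$ of staircases with the following property. For all
$a,b\in\Z$, the cells fit between walls at $a$ and $b$ if and only if
$[a+\alpha,b-\beta]\cap\Gamma^*\ne\emptyset$, and in this case their minimum cost
is $c+\Psi^+(a)+\Psi^-(b)$. All pitches used are pitches of the cells.
\end{lemma}
\begin{proof}
We run the elimination of Section~\ref{sec:elim} with walls at the unknown
positions $a$ and $b$. In a link at a wall, we allow the function belonging to
the wall to be a sum of staircases. Such a function never enters $H$, so $H$
remains convex.

If $C_h$ is the left wall, we do not tighten $L_1$ in Step~2. The least admissible
value of $t$ is then $\lceil a\rceil_\Gamma$, so Lemma~\ref{lem:split} contributes
$H^+(\lceil a\rceil_\Gamma)$. This is a staircase in $a$ of pitch $g_i$. If $C_j$
is the right wall, we do not tighten $L_2$ and obtain the staircase
$H^-(\lfloor b-L_1-L_2\rfloor_\Gamma)$.

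Unless both neighbors are walls, one end of $[x_h,x_j-L_1-L_2]$ lies in $\Gamma$.
The interval then meets $\Gamma$ if and only if $x_h+L_1+L_2\le x_j$, which is the
constraint of the new link. Both neighbors are walls only for the last cell $C_i$.
For this cell, take $\alpha=L_1$, $\beta=L_2$ and $\Gamma^*=\Gamma_i$.
\end{proof}

\begin{proposition}\label{prop:red}
The Grid Legalization Problem with two rows and harmonic pitches reduces in
polynomial time to the Staircase Problem.
\end{proposition}
\begin{proof}
Let $\xi_1,\dots,\xi_k$ denote the positions of the double-row cells. If $k=0$,
Theorem~\ref{thm:graded} applies. Otherwise, apply Lemma~\ref{lem:gap} to each
maximal sequence of single-row cells in a row. Up to a constant, the objective
becomes a sum of staircases in the individual $\xi_l$, where the cost of a
double-row cell is a staircase of pitch $1$. The gaps at the walls give a lower
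bound on $\xi_1$ and an upper bound on $\xi_k$. For $l<k$ and each row
$r\in\{1,2\}$, we get a condition
\[
[\xi_l+\alpha_{lr},\,\xi_{l+1}-\beta_{lr}]\cap\Gamma_{lr}\ne\emptyset .
\]
Here, $\alpha_{lr}$ includes the width of the $l$-th double-row cell. For an empty
gap, it equals this width, $\beta_{lr}=0$ and $\Gamma_{lr}=\Z$.

Put $d_l:=\max_r(\alpha_{lr}+\beta_{lr})$,
$\delta_{lr}:=d_l-\alpha_{lr}-\beta_{lr}\ge0$ and
$y_l:=\xi_l-d_1-\dots-d_{l-1}$. The condition now says that
$[y_l,y_{l+1}+\delta_{lr}]$ meets a fixed translate $\Gamma'_{lr}$ of
$\Gamma_{lr}$. Since $\delta_{l1}=0$ or $\delta_{l2}=0$, the two conditions imply
$y_l\le y_{l+1}$. They are therefore equivalent to the existence of
\[
y_{lr}\in\Gamma'_{lr}+\{-\delta_{lr},\dots,0\}\quad\text{with}\quad
y_l\le y_{lr}\le y_{l+1}\qquad(r=1,2).
\]
We give the new variables cost zero, and restrict each $y_l$ to the translated
grid of its cell. The bounds on $y_1$ and $y_k$ define $J_0$. The resulting
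partial order is a chain of $k-1$ diamonds and has $4k-2$ ideals. Once the
$\xi_l$ are known, Theorem~\ref{thm:graded} places the single-row cells.
\end{proof}

\subsection{A dynamic program over the pitches}\label{sec:levels}

Fix an instance of the Staircase Problem with $J_0\ne\emptyset$, and let
$q:=|P|$. Let $1=\pi_1<\dots<\pi_d$ be its pitches, where we add $1$ if necessary.
Let $A$ consist of $0$, $\min J_0$, $\max J_0+1$, the number $c$ of each
staircase, and the numbers $c$ and $c+\delta+1$ of each periodic set. An
\emph{$e$-segment} is an interval $[t,t')$ between consecutive points of
$A+\pi_e\Z$. The following properties are immediate.
\begin{itemize}
\item The $1$-segments are singletons. Each $(e+1)$-segment is a union of
$e$-segments, and so is $J_0$.
\item Each interval $[T,T+\pi_e)$ with $T\in\pi_e\Z$ is a union of at most $|A|$
$e$-segments, and translation by $\pi_e$ maps $e$-segments to $e$-segments.
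\item On an $e$-segment, the staircases of pitch $\pi_e$ and the indicator
functions of the periodic sets of pitch $\pi_e$ are constant.
\end{itemize}

A \emph{slab} is a set $E'\setminus E$ for ideals $E\subseteq E'$. The number
$\sigma$ of slabs is polynomial in the input size. If a vector $y$ on a slab
$I=E'\setminus E$ respects the order, then $E\cup\{v\in I:y_v<t\}$ is an ideal for
each $t$. Hence the elements of $I$ whose values lie in a given interval again
form a slab.

For $0\le e\le d$, a slab $I$ and any non-empty finite interval $J\subseteq\Z$,
let $\mathcal P_e(I,J)$ be the following problem. Its variables are the $y_v\in J$
for $v\in I$, they have to respect the order, and only the staircases and periodic
sets of pitches $\pi_1,\dots,\pi_e$ are retained. We write $\Phi^e_v$ for the
retained cost of $v$, and $\Phi^e(y)$ for the total. The feasible vectors are
closed under the coordinatewise minimum $\wedge$ and maximum $\vee$, and
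\begin{equation}\label{eq:mod}
\Phi^e(y\wedge y')+\Phi^e(y\vee y')=\Phi^e(y)+\Phi^e(y').
\end{equation}
So a feasible problem has a coordinatewise least optimum solution, which we call
$Y_e(I,J)$. Our goal is $Y_d(P,J_0)$.

If $g>0$ is divisible by $\pi_1,\dots,\pi_e$, then the retained periodic sets are
invariant under translation by $g$, and
\begin{equation}\label{eq:conv}
t\mapsto\Phi_v^e(t+g)-\Phi_v^e(t)\quad\text{is nondecreasing on }\Z .
\end{equation}
Indeed, a staircase of pitch $\pi$ contributes $F(s+g/\pi)-F(s)$, where $F$ is
convex and $s=\lfloor(t-c)/\pi\rfloor$ is nondecreasing in $t$. For $e\ge1$ and a
slab $I$, the function
\[
\Delta^e_I(t):=\sum_{v\in I}\bigl(\Phi^e_v(t+\pi_e)-\Phi^e_v(t)\bigr)
\]
is thus nondecreasing. If there is an integer $\tau$ with
$\Delta^e_I(\tau-1)<0\le\Delta^e_I(\tau)$, we call it an \emph{$e$-anchor}. There
are at most $\sigma$ $e$-anchors, and those in $J_0$ can be found by binary search.

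\begin{lemma}\label{lem:structure}
Let $e\ge1$, let $J$ be a union of $e$-segments, and let $y=Y_e(I,J)$.
\begin{enumerate}
\item[(a)] For each $e$-segment $S\subseteq J$, the restriction of $y$ to the slab
$I_S:=\{v\in I:y_v\in S\}$ is $Y_{e-1}(I_S,S)$.
\item[(b)] Each $y_v$ lies within distance $q\pi_e$ of an end of $J$ or of an
$e$-anchor in $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace the restriction by any feasible solution of $\mathcal P_{e-1}(I_S,S)$.
Since all its values stay in $S$, this preserves the order constraints, the
membership in periodic sets of pitch $\pi_e$, and the values of the staircases of
pitch $\pi_e$. As $y$ is the least optimum solution, so is its restriction.

(b) Sort the values of $y$ and cut wherever two consecutive ones differ by at least
$\pi_e$. Each part belongs to a slab $I'$, and its least and largest values $s$ and
$t$ satisfy $t-s\le(q-1)\pi_e$. If $s-\pi_e\notin J$ or $t+\pi_e\notin J$, we are
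done. Otherwise, moving all variables of $I'$ by $\pi_e$ in either direction
preserves feasibility. Moving them to the right cannot decrease the cost. Moving
them to the left strictly increases it, because $y$ is the least optimum solution.
By \eqref{eq:conv}, we obtain $\Delta^e_{I'}(t)\ge0>\Delta^e_{I'}(s-\pi_e)$. So
there is an $e$-anchor in $(s-\pi_e,t]\subseteq J$.
\end{proof}

By \emph{table $e$}, we mean the collection of the vectors $Y_{e-1}(I,S)$ for all
slabs $I$ and all $e$-segments $S\subseteq J_0$, with a mark for the infeasible
problems. Table~$1$ is trivial.

\begin{lemma}\label{lem:eval}
Let $I$ be a slab, and let the interval $J\subseteq J_0$ be a union of
$e$-segments. In polynomial time and with polynomially many queries to table $e$,
one can compute $Y_e(I,J)$ or detect infeasibility.
\end{lemma}
\begin{proof}
List from left to right the $e$-segments $S_1,\dots,S_m\subseteq J$ that contain a
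point within distance $q\pi_e$ of an end of $J$ or of an $e$-anchor in $J$. Then
$m=\OO(\sigma q|A|)$. Write $I=E_1\setminus E_0$ with ideals $E_0\subseteq E_1$.
Build a digraph with a node $(l,E)$ for each $0\le l\le m$ and each ideal
$E_0\subseteq E\subseteq E_1$. For $E\subseteq E'$, insert an arc from $(l-1,E)$ to
$(l,E')$ if $Y_{e-1}(E'\setminus E,S_l)$ exists and respects the periodic sets of
pitch $\pi_e$. The length of the arc is the pair formed by the $\Phi^e$-cost and the
coordinate sum of this vector.

Each path from $(0,E_0)$ to $(m,E_1)$ describes a feasible solution of
$\mathcal P_e(I,J)$. If the problem is feasible, then $Y_e(I,J)$ is among these
solutions by Lemma~\ref{lem:structure}. It is the unique optimum solution with least
coordinate sum, so a lexicographically shortest path yields it.
\end{proof}

\subsection{Compressing the tables}\label{sec:breaks}

Applying Lemma~\ref{lem:eval} recursively would give a running time exponential in
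$d$. Instead, we compute each table completely, in compressed form. The first step
is an exchange argument familiar from discrete convex analysis \cite{Murota}.

\begin{lemma}\label{lem:mono}
Let $S$ be an $e$-segment and $I$ a slab. Then $\mathcal P_{e-1}(I,S)$ is feasible
if and only if $\mathcal P_{e-1}(I,S+\pi_e)$ is. In this case, coordinatewise,
\begin{equation}\label{eq:mono}
Y_{e-1}(I,S+\pi_e)\le Y_{e-1}(I,S)+\pi_e .
\end{equation}
\end{lemma}
\begin{proof}
Translation by $\pi_e$ is a bijection between the feasible sets. Put
$\Phi:=\Phi^{e-1}$, $y:=Y_{e-1}(I,S)$ and $y':=Y_{e-1}(I,S+\pi_e)-\pi_e$. By
\eqref{eq:conv}, \eqref{eq:mod} and the optimality of $y$,
\[
\Phi((y\wedge y')+\pi_e)-\Phi(y'+\pi_e)\le\Phi(y\wedge y')-\Phi(y')
=\Phi(y)-\Phi(y\vee y')\le0 .
\]
So $(y\wedge y')+\pi_e$ is optimum for $S+\pi_e$. Since $y'+\pi_e$ is the least
optimum solution, $y'\le y$.
\end{proof}

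Call $T\in\pi_e\Z$ an \emph{$e$-break} if \eqref{eq:mono} is strict in some
coordinate for some slab $I$ and some $e$-segment $S\subseteq[T-\pi_e,T)$. We count
the breaks of all subproblems together, by their location. In this way, their number
grows additively from one pitch to the next. Put
\[
K:=\sigma q|A|\bigl(\sigma+2(q+1)|A|\bigr).
\]

\begin{lemma}\label{lem:breaks}
There are at most $2(e-1)K$ $e$-breaks.
\end{lemma}
\begin{proof}
We construct sets $X_e\subseteq\Z$ with $|X_e|\le(e-1)K$ such that each $e$-break has
distance less than $\pi_e$ from a point of $X_e$. This suffices, since each point is
that close to at most two multiples of $\pi_e$. There are no $1$-breaks, so we take
$X_1=\emptyset$. Suppose that $X_e$ is given, and write $\pi:=\pi_e$ and
$\pi':=\pi_{e+1}$.

Call $T\in\pi'\Z$ a \emph{switch} if there are a slab $I$, an element $v\in I$ and an
$(e+1)$-segment $S\subseteq[T-\pi',T)$ such that $Y_e(I,S)_v$ and
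$Y_e(I,S+\pi')_v-\pi'$ exist and lie in different $e$-segments. To count the switches,
fix $I$, $v$ and an $(e+1)$-segment $S_0\subseteq[0,\pi')$ for which
$\mathcal P_e(I,S_0)$ is feasible. There are at most $\sigma q|A|$ choices. By
Lemma~\ref{lem:mono}, the sequence
\[
z_l:=Y_e(I,S_0+l\pi')_v-l\pi'\in S_0\qquad(l\in\Z)
\]
is nonincreasing. The translates $S_0+l\pi'$ are disjoint, so at most $\sigma$ of them
contain an $e$-anchor. For all other $l$, Lemma~\ref{lem:structure}(b) places $z_l$
within distance $q\pi$ of an end of $S_0$. Hence the sequence visits at most
$\sigma+2(q+1)|A|$ $e$-segments. Being monotone, it changes its segment at most that
often. So there are at most $K$ switches, and we add them to $X_e$ to obtain $X_{e+1}$.

Let $T\in\pi'\Z$ have distance at least $\pi'$ from every point of $X_{e+1}$. We show
that $T$ is not an $(e+1)$-break. A multiple of $\pi$ in $(T-\pi',T+\pi')$ has distance
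at most $\pi'-\pi$ from $T$, and thus at least $\pi$ from $X_e$. So this interval
contains no $e$-break. Using equality in \eqref{eq:mono} $\pi'/\pi$ times, we get
\begin{equation}\label{eq:shift}
Y_{e-1}(I',S'+\pi')=Y_{e-1}(I',S')+\pi'
\end{equation}
for all slabs $I'$ and $e$-segments $S'\subseteq[T-\pi',T)$ for which these vectors
exist.

Now consider an $(e+1)$-segment $S\subseteq[T-\pi',T)$ and a slab $I$ with
$\mathcal P_e(I,S)$ feasible. As $T$ is not a switch, $Y_e(I,S)$ puts the same elements
into an $e$-segment $S'\subseteq S$ as $Y_e(I,S+\pi')$ puts into $S'+\pi'$. By
Lemma~\ref{lem:structure}(a) and \eqref{eq:shift}, it follows that
$Y_e(I,S+\pi')=Y_e(I,S)+\pi'$.
\end{proof}

We can now build table $e+1$ from table $e$. For each slab $I$ and each
$(e+1)$-segment $S_0\subseteq[0,\pi_{e+1})$, consider the map
\[
l\mapsto Y_e(I,S_0+l\pi_{e+1})-l\pi_{e+1}
\]
on the interval of those $l$ with $S_0+l\pi_{e+1}\subseteq J_0$. By
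Lemma~\ref{lem:mono}, it is either nowhere defined or coordinatewise nonincreasing. By
Lemma~\ref{lem:breaks}, it changes its value at most $2dK$ times. If it agrees at the
two ends of a range, it is constant on that range. So bisection finds all changes with
$\OO(dK\log(2|J_0|))$ evaluations, each of which is done by Lemma~\ref{lem:eval}.

We store the maximal ranges on which the map is constant, together with its values.
The table then has polynomial size, and it answers queries without reference to earlier
tables. After table $d$ has been built, one more application of Lemma~\ref{lem:eval}
gives $Y_d(P,J_0)$. Together with Proposition~\ref{prop:red}, this proves our main
result.

\begin{theorem}\label{thm:two}
The Staircase Problem, and hence the Grid Legalization Problem with two rows and
harmonic pitches, can be solved in time polynomial in the binary encoding length of the
instance.
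\end{theorem}

\section{Hardness Results}\label{sec:hard}

In this section, we show that Theorem~\ref{thm:two} extends
\begin{itemize}
\item neither to three rows
\item nor to arbitrary pitches,
\end{itemize}
unless $\mathrm{P}=\mathrm{NP}$. We reduce from Independent Set and from Exact Cover by
3-Sets \cite{GJ}. Both constructions use an affine objective and no window. The following
lemma converts them to \emph{unweighted quadratic movement}, that is, to costs
$f_i(x)=(x-t_i)^2$ with targets $t_i$ inside the window.

\begin{lemma}\label{lem:quad}
Let $\ell(x)=\lambda_0+\sum_i\lambda_ix_i$ have integer coefficients, and let $\theta$ and
$X\ge1$ be integers. Suppose that if some placement on the whole line has
$\ell(x)\le\theta$, then some placement inside $[0,X]$ does. Then deciding whether such a
placement exists reduces in polynomial time to minimizing unweighted quadratic movement
for the same cells and grids.
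\end{lemma}
\begin{proof}
Put $Z:=nX^2$ and $t_i:=-Z\lambda_i$, and choose a window that contains $[0,X]$ and all
$[t_i,t_i+w_i]$. Up to a known constant, the movement equals $\sum_ix_i^2+2Z\ell(x)$. This
is at most $2Z\theta+Z$ for a placement inside $[0,X]$ with $\ell(x)\le\theta$, and at
least $2Z\theta+2Z$ whenever $\ell(x)>\theta$.
\end{proof}

\subsection{Three rows}

In two rows, a double-row cell can take the maximum of two positions, but the cells
behind it then see only this maximum. A third row can carry the original position past
it. We use this to multiply bits of that position. Let a graph on the vertices
$0,\dots,\nu-1$ be given, where $\nu\ge1$, and put $\Lambda:=2^{\nu+2}$. Unless stated
otherwise, cells have width $1$ and grid $\Z$.

\paragraph{The frame.}
We use \emph{posts} $T_0,\dots,T_m$ of width $2$ that span all three rows. Between
$T_{l-1}$ and $T_l$, row~3 contains a spacer of width $\Lambda-2$. Rows 1 and 2 form a
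\emph{chamber} with left end $a:=x(T_{l-1})+2$. A placement is \emph{tight} if
$x(T_l)-x(T_{l-1})=\Lambda$ for all $l$. In a tight placement, each chamber has length
$\Lambda-2$, and the numbers
\[
r_j:=(-a)\bmod 2^j\quad(0\le j\le\nu),\qquad
b_j:=(r_{j+1}-r_j)/2^j\in\{0,1\}\quad(0\le j<\nu)
\]
are the same for all chambers. The $b_j$ are the lowest bits of $-a$, so all $2^\nu$ bit
vectors occur as $x(T_0)$ varies. We describe two types of chambers and compute their
minimum costs for fixed, tight posts.

\paragraph{Remainder chambers.}
For $0\le j\le\nu$ and $c\in\Z$, this chamber contains one cell in row~2, at position $x$.
If $c\ge0$, its grid is $2^j\Z$ and the cost is $c(x-a)$, with minimum $cr_j$. If $c<0$, its
grid is $-2+2^j\Z$ and the cost is $|c|(x(T_l)-1-x)$. The minimum is then
\[
|c|\bigl((a-1)\bmod2^j\bigr)=cr_j+|c|(2^j-1).
\]
Up to a known constant, we can thus add any integer combination of the $r_j$ to the
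objective.

\paragraph{Product chambers.}
The parameters are $(e,j,\beta,c)$, where $0\le j\le e<\nu$, $\beta\in\{0,1\}$, and $c$ is a
positive integer with $c2^j\le\Lambda$. Put $h:=2^e$. The chamber contains, in this order,
\begin{itemize}
\item a cell $U$ of width $h+1$ in row~1,
\item a cell $V$ with grid $\beta h+2h\Z$ in row~2,
\item a cell $W$ in rows 1 and 2, and
\item a cell $Q$ with grid $2+2^j\Z$ in row~2.
\end{itemize}
Its cost is
\[
\Lambda\bigl(x(W)-a-h-1\bigr)+c\bigl(x(Q)-x(W)-1\bigr).
\]
Both brackets are nonnegative. If all cells are placed as far left as possible, the second
summand is less than $c2^j\le\Lambda$. Moving $W$ to the right therefore cannot pay off, and
the leftmost placement is optimum. To determine it, note that $a+r_e\equiv b_eh\pmod{2h}$.

If $b_e=\beta$, then $x(V)=a+r_e<a+h$. Hence $x(W)=a+h+1$ and $x(Q)=a+h+2+r_j$, and the cost
is $cr_j$. If $b_e\ne\beta$, then $x(V)=a+r_e+h$ and $x(W)=a+r_e+h+1$. Now $x(W)+1$ lies on
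the grid of $Q$, and the cost is $\Lambda r_e$. In both cases, the cells occupy a length of at
most $2h+2\le\Lambda-2$, so they fit.

\paragraph{The objective.}
For each edge $\{j,e\}$ with $j<e$, we use the product chambers $(e,j+1,1,c)$ and $(e,j,0,c)$
with $c:=2^{\nu-j}$. Their minimum costs add up to
\[
c\bigl(b_er_{j+1}+(1-b_e)r_j\bigr)+\Lambda r_e=2^\nu b_jb_e+cr_j+\Lambda r_e .
\]
With remainder chambers, we cancel the last two terms and add
$-2^\nu b_j=-2^{\nu-j}(r_{j+1}-r_j)$ for each vertex $j$. The minimum cost for given tight posts
is then
\[
c_0+2^\nu\Bigl(\sum_{\text{edges }\{j,e\}}b_jb_e-\sum_jb_j\Bigr)
\]
with a known integer $c_0\ge0$. Unsetting the bit of one end of an edge with $b_j=b_e=1$ does not
increase the bracket. Its minimum is therefore $-\alpha$, where $\alpha$ is the independence
number of the graph.

Let $\ell$ be the sum of the chamber costs and of the penalties
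$(c_0+1)(x(T_l)-x(T_{l-1})-\Lambda)$ for $l=1,\dots,m$. Each summand is nonnegative for every
feasible placement, so placements that are not tight cost more than $c_0$. Hence
$\min\ell=c_0-2^\nu\alpha$. The minimum is attained with $0\le x(T_0)<\Lambda$, and thus inside
$[0,(m+2)\Lambda]$. The construction has polynomial size, so Lemma~\ref{lem:quad} applies.

\paragraph{Avoiding triple-row cells.}
The instance above is laminar. Alternatively, replace each post by a cell in rows 2 and 3
followed by a cell in rows 1 and 2, both of width $1$, and lengthen the spacers by $1$. Let
$x(T_l)$ refer to the first of the two cells, and let $a$ be the right end of the second. Add
$c_0+1$ times the gap between the two cells to $\ell$. All summands remain nonnegative. If all
penalties vanish, each chamber is as before, except for one more unit of space at the right end of
row~1. This does not affect its minimum cost. We have proved:

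\begin{theorem}\label{thm:three}
The Grid Legalization Problem is NP-hard for three rows, pitches that are powers of two, and
unweighted quadratic movement. This holds for laminar instances, and it also holds for instances in
which all cells have height one or two.
\end{theorem}

In particular, laminarity alone does not suffice in Theorem~\ref{thm:graded}, unless
$\mathrm{P}=\mathrm{NP}$.

\subsection{One row with arbitrary pitches}

\begin{proposition}\label{prop:one}
For arbitrary pitches, the Grid Legalization Problem is NP-hard for one row, unit widths and
unweighted quadratic movement.
\end{proposition}
\begin{proof}
Let $m\ge2$ distinct triples in $\{0,\dots,3s-1\}$ be given. Encode them and the whole set by their
incidence vectors, read as numbers $\alpha_1,\dots,\alpha_m$ and $\beta$ in base $s+1$. Adding $s$ of
the $\alpha_i$ produces no carries. So an exact cover exists if and only if $\beta$ is a sum of
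exactly $s$ of the $\alpha_i$, with repetitions allowed. Put
\[
N:=(\beta+s+1)\prod_{i<j}|\alpha_i-\alpha_j|,\qquad a_i:=1+N\alpha_i,\qquad B:=s+N\beta .
\]
A prime dividing $a_i$ and $a_j$ for $i\ne j$ would divide $N(\alpha_i-\alpha_j)$ and hence $N$, which
is impossible. So the $a_i$ are pairwise coprime. If $B=\sum_ik_ia_i$ with $k_i\in\Z_{\ge0}$, then
$\sum_ik_i\le\beta<N$ and $\sum_ik_i\equiv s\pmod N$, which gives $\sum_ik_i=s$. Thus such a
representation exists if and only if an exact cover does.

Put $a_0:=1+B\prod_{i\ge1}a_i$. Take unit cells at positions $y_i+i$ for $i=0,\dots,m$, so that the
ordering constraints read $y_0\le\dots\le y_m$. Choose the grids such that $a_ia_{i+1}\mid y_i$ for
$i<m$, while $a_m\mid y_m$ and $y_m\equiv B\pmod{a_0}$. Then $\ell:=y_m-y_0\ge B$, and each
$y_i-y_{i-1}$ is a nonnegative multiple of $a_i$. So $\ell\le B$ yields a representation of $B$.

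Conversely, given a representation, put $y_i:=y_0+\sum_{j\le i}k_ja_j$. By the Chinese Remainder
Theorem, there is a $y_0\in[0,\prod_{i\ge0}a_i)$ with $a_0\mid y_0$ and $a_i\mid y_{i-1}$ for all
$i\ge1$. This placement is feasible and has $\ell=B$. Lemma~\ref{lem:quad} completes the proof.
\end{proof}

\section{Conclusion}

For a fixed ordering and harmonic grids, two is the largest number of rows that can always be
legalized optimally in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. For graded harmonic
instances, the number of rows does not matter, and $\OO(M\log M)$ operations suffice. We have not
implemented the algorithms. Whether all harmonic instances with two rows can be solved in nearly
linear time remains open.

\begin{thebibliography}{99}\small

\bibitem{AHO} R.~Ahuja, D.~Hochbaum, and J.~Orlin. 2003. Solving the convex cost integer dual
network flow problem. \emph{Management Science} 49, 950--964.

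\bibitem{BoT} H.~Booth and R.~Tarjan. 1993. Finding the minimum-cost maximum flow in a
series-parallel network. \emph{J. Algorithms} 15, 416--446.

\bibitem{BV} U.~Brenner and J.~Vygen. 2000. Faster optimal single-row placement with fixed ordering.
In \emph{Proc. DATE}, 117--121.

\bibitem{BrT} M.~Brown and R.~Tarjan. 1979. A fast merging algorithm. \emph{J. ACM} 26, 211--226.

\bibitem{Gear} C.-K.~Cheng, A.~Kahng, B.~Lin, Y.~Wang, and D.~Yoon. 2026. An extended study of
gear-ratio-aware standard cell layout generation for DTCO exploration. arXiv:2603.13665.

\bibitem{CDW} M.~Conforti, M.~Di~Summa, and L.~Wolsey. 2008. The mixing set with divisible
capacities. In \emph{Proc. IPCO}, 435--449.

\bibitem{CZ} M.~Conforti and G.~Zambelli. 2009. The mixing set with divisible capacities: a simple
approach. \emph{Operations Research Letters} 37, 379--383.

\bibitem{DJK} M.~Deppert, K.~Jansen, and K.-M.~Klein. 2020. Fuzzy simultaneous congruences.
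arXiv:2002.07746.

\bibitem{ER} F.~Eisenbrand and T.~Rothvo\ss. 2009. New hardness results for Diophantine
approximation. In \emph{Proc. APPROX}, 98--110.

\bibitem{GJ} M.~Garey and D.~Johnson. 1979. \emph{Computers and Intractability}. Freeman.

\bibitem{HP} R.~Hinze and R.~Paterson. 2006. Finger trees: a simple general-purpose data structure.
\emph{J. Functional Programming} 16, 197--217.

\bibitem{HN} D.~Hochbaum and J.~Naor. 1994. Simple and fast algorithms for linear and integer
programs with two variables per inequality. \emph{SIAM J. Comput.} 23, 1179--1192.

\bibitem{HNS} S.~Hougardy, M.~Neuwohner, and U.~Schorr. 2021. A fast optimal double row legalization
algorithm. In \emph{Proc. ISPD}. arXiv:2101.08561.

\bibitem{KTZ} A.~Kahng, P.~Tucker, and A.~Zelikovsky. 1999. Optimization of linear placements for
wirelength minimization with free sites. In \emph{Proc. ASP-DAC}, 241--244.

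\bibitem{Lag} J.~Lagarias. 1985. The computational complexity of simultaneous Diophantine
approximation problems. \emph{SIAM J. Comput.} 14, 196--209.

\bibitem{Murota} K.~Murota. 2003. \emph{Discrete Convex Analysis}. SIAM.

\bibitem{ZF} M.~Zhao and I.~de~Farias~Jr. 2008. The mixing-MIR set with divisible capacities.
\emph{Mathematical Programming} 115, 73--103.

\end{thebibliography}
\end{document}
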